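\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\St}{\mathsf{St}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sk}{skew}
\DeclareMathOperator{\tr}{Tr}

\title{Momentum Stiefel Dynamics from One Normality Condition,\\
with Applications to Convergence and Structure Preservation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The momentum Stiefel optimizer of \citet{kwt} rests on a theorem that turns a
variational principle into an explicit ODE and asserts that this ODE converges
locally to isolated minima. We give a short, self-contained proof. The ODE says
that one matrix is normal to the manifold. This gives the Euler--Lagrange
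equation and the energy law at once, and Cauchy--Schwarz on unit time intervals
then gives convergence. The printed statement needs amending: its coefficient
$3a/2$ should be $2a$, the minimum must be isolated among critical points, and
time-dependent friction cannot be arbitrary. Counterexamples show that each
amendment is needed. Convergence is proved for both the printed and the
corrected ODE, for all $\mathcal C^1$ objectives and all the metrics of the
original theorem.
\end{abstract}

\section{Introduction}

Orthogonality constraints occur in eigenvalue problems, in dimension reduction
and in the training of neural networks. The common task is to solve, for
integers $n\ge m\ge1$ and a $\mathcal C^1$ function $f$,
\[
  \min_{X\in\St} f(X),\qquad
  \St=\St(n,m):=\{X\in\R^{n\times m}: X^\top X=I\}.
\]
\citet{kwt}, hereafter KWT, obtain momentum methods for this task by
discretizing a damped mechanical system. Their main result about that system,
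Theorem~1 of their paper, has two parts. Part~1 computes the equation of motion
for a family of metrics indexed by $a<1$. Part~2 states that an isolated local
minimum attracts all nearby states.

Their proof of Part~1 passes to a Hamiltonian, differentiates the constraint
twice to find the Lagrange multiplier, substitutes it, and transforms back. For
Part~2 they differentiate the energy along the resulting equation and prove a
separate lemma on stationary points. This identifies the limit of a trajectory,
but does not show that a limit exists.

Our strategy is to leave the Euler--Lagrange equation unsolved. It says that a
certain residual is normal to $\St$, and normality can be tested on two blocks,
which turn out to be the two blocks of the ODE. This has several benefits.
1)~No Legendre transform, inverse metric or connection is computed, and the
multiplier is never substituted. 2)~The energy law is the statement that the
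residual is orthogonal to the velocity. 3)~The same test identifies the critical
points. 4)~One argument proves convergence for constant, vanishing and unbounded
friction, without an invariance principle or uniqueness of solutions. Only the
Euler--Lagrange equation in a vector space, Peano's existence and continuation
theorems, and uniqueness for linear ODEs are taken as known.

Read literally, the theorem of KWT is false, so we prove an amended statement
(Theorem~\ref{thm:main}). Sec.~\ref{sec:sharp} justifies each change. For
constant friction, which is the setting KWT adopt in their Apdx.~F, we prove
their Part~2 for their own ODE at every local minimum where its conclusion is
true.

\subsection{More on related work}

\paragraph{Equations of motion.}
\underline{Variational optimization:} Time-dependent Lagrangians were used for
optimization by \citet{wwj}, and then on Lie groups by \citet{to}, who also treat
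local convergence. \citet{dl} consider general Riemannian manifolds. To make such
an intrinsic equation explicit on $\St$, one still has to compute the connection
and the gradient.
\underline{Stiefel geometry:} The normal space, and the geodesics for $a=0$ and
$a=1/2$, are in \citet{eas}. For the whole family of metrics, the geodesic
equation was derived from a Lagrangian by \citet{hms} and from operator formulas
by \citet{n20}. The correct quadratic term is therefore known, and we use this
only as a check. Replacing a multiplier by a normality condition is d'Alembert's
principle.

\paragraph{Convergence of damped systems.}
\underline{Constant friction:} Trapping a trajectory by its energy is the
Lagrange--Dirichlet argument. For an autonomous system with unique solutions, one
usually concludes by the invariance principle of \citet{lasalle}.
\underline{Variable friction:} The closest precedent for our argument is
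\citet[Props.~2.3--2.4]{ceg}. In Hilbert space, for nonincreasing friction and a
gradient that is Lipschitz on bounded sets, they find intervals on which the
velocity is uniformly small, and then bound the gradient there. We keep this idea
but measure the velocity by a weighted integral. That shortens both steps and
removes both assumptions. Conditions on the friction in the form of a divergent
series over disjoint intervals are classical \citep{smith,ps,hatvani}.

\section{Derivation of the Dynamics and Its Properties}

\textbf{Notation.} We write $\langle M,N\rangle=\tr(M^\top N)$, $\|\cdot\|$ for
the associated norm, and $\sk M=\frac12(M-M^\top)$. As in KWT, $f$ is extended to
a $\mathcal C^1$ function on $\R^{n\times m}$, and $a<1$ is fixed. For
$X\in\R^{n\times m}$ put
\[
  G:=\frac{\partial f}{\partial X},\qquad \Pi:=I-XX^\top,\qquad
  A:=\frac{\sk(X^\top G)}{1-a},\qquad F(X):=XA+\Pi G .
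\]

The tangent space $T_X\St$ is the kernel of
$\Delta\mapsto X^\top\Delta+\Delta^\top X$. Taking adjoints, its orthogonal
complement for $\langle\cdot,\cdot\rangle$ is $\{XS:S=S^\top\}$. We call these
matrices \emph{normal}. Since $R=XX^\top R+\Pi R$, we have at each $X\in\St$ the
test
\begin{equation}\label{eq:test}
  R\text{ is normal}\quad\Longleftrightarrow\quad
  \Pi R=0\ \text{ and }\ \sk(X^\top R)=0 .
\end{equation}
Taking $R=G$ shows that $X$ is a critical point of $f|_\St$ if and only if
$F(X)=0$.

\begin{definition}[KWT]
The \emph{canonical-type metric} is given by
$g_X(Q,Q):=\|Q\|^2-a\|X^\top Q\|^2$.
\end{definition}
For $X\in\St$ we have $g_X(Q,Q)\ge c\|Q\|^2$, where $c:=\min\{1,1-a\}>0$.

\subsection{Optimization dynamics in continuous time}

Let $r>0$ be a $\mathcal C^1$ function on $[t_0,\infty)$, with friction
$\gamma:=\dot r/r>0$. The variational problem of KWT is
\begin{equation}\label{eq:vp}
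  \delta\int_{t_0}^T\hat L\,dt=0,\qquad
  \hat L:=r\Big[\tfrac12 g_X(\dot X,\dot X)-f(X)\Big]
  -\tfrac12\langle\Lambda,X^\top X-I\rangle .
\end{equation}
Here $X$ ranges over $\mathcal C^1$ curves in $\R^{n\times m}$ with fixed
endpoints, and $\Lambda$ over continuous curves of symmetric matrices. For a real
parameter $\kappa$, consider the following ODE on
$\R^{n\times m}\times\R^{n\times m}$:
\begin{equation}\label{eq:ode}
  \dot X=Q,\qquad
  \dot Q=-\gamma Q-XQ^\top Q-\kappa\,\Pi QQ^\top X-F(X).
\end{equation}
With $b:=a/(a-1)$ we have $1-b=1/(1-a)$, and so
\[
  F(X)=G-\tfrac{1+b}2XX^\top G-\tfrac{1-b}2XG^\top X .
\]
Thus Eq.~(7) of KWT is exactly \eqref{eq:ode} with $\kappa=3a/2$.

For convergence we assume that
\begin{equation}\label{eq:friction}
  \sum_{k\ge t_0}\frac1{w_k}=\infty,\qquad\text{where }\
  w_k:=\int_k^{k+1}\frac{(1+\gamma)^2}{\gamma}\,dt\quad(k\in\mathbb Z).
\end{equation}
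Every constant $\gamma>0$ satisfies this. So does $\gamma=3/t+\beta t^p$ with
$t_0>0$, $\beta\ge0$ and $p\le1$, because then $w_k=O(k)$. A local minimum is
called \emph{isolated} if some neighbourhood of it in $\St$ contains no other
critical point. This is the property used in the last step of the proof in KWT.

\begin{theorem}[Theorem 1 of KWT, amended]\label{thm:main}
Let $n\ge m\ge1$, $a<1$ and $f\in\mathcal C^1$.
\begin{enumerate}
\item A curve $X$ solves \eqref{eq:vp} for some $\Lambda$ if and only if
$(X,\dot X)$ starts in $T\St$ and solves \eqref{eq:ode} with $\kappa=2a$.
\item Let $\kappa$ be arbitrary, let $\gamma$ satisfy \eqref{eq:friction}, and
let $X_*$ be an isolated local minimum of $f|_\St$. Then $(X_*,0)$ has a
neighbourhood $U\subset T\St$ such that every maximal solution of \eqref{eq:ode}
starting in $U$ exists for all $t\ge t_0$ and tends to $(X_*,0)$.
\end{enumerate}
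\hfill\emph{See Apdx.~\ref{app:main} for the proof.}
\end{theorem}

Both parts come from the next lemma.

\begin{lemma}[The ODE as a normality condition]\label{lem:normal}
Let $X$ be a $\mathcal C^2$ curve in $\St$, and put $Q:=\dot X$ and
$Y:=X^\top Q$. Then $(X,Q)$ solves \eqref{eq:ode} if and only if
\[
  R_\kappa:=\dot Q+\gamma Q-aX(\dot Y+\gamma Y)-\kappa QY+G
\]
is normal at all times.
\hfill\emph{See Apdx.~\ref{app:lemmas} for the proof.}
\end{lemma}

As \eqref{eq:ode} is posed in the ambient space, we also need to know that it
keeps the constraints. For $\kappa=3a/2$ this is Theorem~2 of KWT.

\begin{lemma}[Invariance]\label{lem:inv}
A solution of \eqref{eq:ode} that lies in $T\St$ at one time lies in $T\St$ at
all times.
\hfill\emph{See Apdx.~\ref{app:lemmas} for the proof.}
\end{lemma}

\subsection{Why the amendments are needed}\label{sec:sharp}

\begin{proposition}\label{prop:sharp}
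\leavevmode
\begin{enumerate}
\item On $T\St$, the equations with $\kappa=3a/2$ and $\kappa=2a$ coincide if
$a=0$, $m=1$ or $m=n$. In every other case, Part~1 of Theorem~\ref{thm:main} is
false with $\kappa=3a/2$.
\item The conclusion of Part~2 fails at every local minimum that is not isolated
among critical points. Such a minimum can be isolated among local minima.
\item Let $n\ge2$ and $f\in\mathcal C^2$. If $\gamma$ or $1/\gamma$ is integrable
on $[t_0,\infty)$, the conclusion of Part~2 fails at every local minimum. An
eventually monotone $\gamma$ that violates \eqref{eq:friction} is of one of these
two kinds.
\end{enumerate}
\hfill\emph{See Apdx.~\ref{app:sharp} for the proof.}
\end{proposition}

Hence \eqref{eq:friction} is the exact condition among eventually monotone
frictions. For oscillating frictions we claim only that it is sufficient.

\begin{remark}[The coefficient]
The $X$-gradient of $\frac12\tr(P^\top XX^\top P)$ is $PP^\top X$. Hamilton's
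equations in Apdx.~G of KWT use $\frac12(PP^\top X+XP^\top P)$ in its place, and
this produces $3a/2$. As an independent check, the Christoffel function in
\citet[Eq.~(3.1)]{n22}, whose parameter is $\alpha=1-a$, gives the geodesic
equation $\dot Q=-XQ^\top Q-2a\,\Pi QQ^\top X$.
\end{remark}

\subsection{Consequences for the structure-preserving discretization}

This subsection is not needed for Theorem~\ref{thm:main}. KWT discretize in the
variables $Y=X^\top Q$ and $V=\Pi Q$, which satisfy
\begin{equation}\label{eq:constraints}
  X^\top X=I,\qquad Y^\top=-Y,\qquad X^\top V=0 .
\end{equation}
The correction changes one scalar in their methods and does not affect the
preservation of these constraints.

\begin{proposition}\label{prop:discrete}
On $T\St$, Eq.~\eqref{eq:ode} reads
\[
  \dot X=XY+V,\qquad \dot Y=-\gamma Y-A,\qquad
  \dot V=-\gamma V+(\kappa-1)VY-XV^\top V-\Pi G .
\]
Algorithms 1 and 2 of KWT, whose variables $Z,U$ play the roles of $Y,V$,
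preserve \eqref{eq:constraints} for every step size and every value of the
coefficient of $VY$.
\hfill\emph{See Apdx.~\ref{app:discrete} for the proof.}
\end{proposition}

For the canonical metric $a=1/2$, the corrected coefficient $\kappa-1=2a-1$ is
zero, so the product $VY$ disappears.

\appendix

\section{Proof of Lemmas \ref{lem:normal} and \ref{lem:inv}}\label{app:lemmas}

Write the second equation of \eqref{eq:ode} as $N=0$, where
\[
  N:=\dot Q+\gamma Q+X(Q^\top Q+A)+\Pi(G+\kappa QQ^\top X).
\]

\begin{proof}[Proof of Lemma \ref{lem:normal}]
Along a curve in $\St$ we have $Q^\top X=Y^\top=-Y$ and
$\dot Y=X^\top\dot Q+Q^\top Q$. Since $\Pi X=0$, and since $Q^\top Q$ and
$X^\top QY=Y^2$ are symmetric,
\[
  \Pi R_\kappa=\Pi N,\qquad
  \sk(X^\top R_\kappa)=(1-a)(\dot Y+\gamma Y+A)=(1-a)X^\top N .
\]
By \eqref{eq:test}, $R_\kappa$ is normal if and only if $N=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:inv}]
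Let $D:=X^\top X-I$, so that $X^\top\Pi=-DX^\top$. Then
\[
  0=X^\top N=\frac{d}{dt}(X^\top Q)+\gamma X^\top Q+A+DB,\qquad
  B:=Q^\top Q+A-X^\top(G+\kappa QQ^\top X).
\]
Adding the transpose cancels $A$ and gives $\ddot D+\gamma\dot D+DB+B^\top D=0$.
Along the given solution, this is a linear equation for $D$ with continuous
coefficients. If $D=\dot D=0$ at one time, then $D\equiv0$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Part 1]
Stationarity in $\Lambda$ means $X^\top X\equiv I$. Along such a curve, with
$Q=\dot X$ and $Y=X^\top Q=-Q^\top X$, the ambient partial derivatives of
$\hat L$ are
\[
  \frac{\partial\hat L}{\partial\dot X}=r(Q-aXY),\qquad
  \frac{\partial\hat L}{\partial X}=r(aQY-G)-X\Lambda .
\]
Stationarity in $X$ means that the first expression is $\mathcal C^1$ and has the
second as its time derivative. As $I-aXX^\top$ is invertible, this says that $X$
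is $\mathcal C^2$ and
\[
  rR_{2a}=-X\Lambda .
\]
(One term $aQY$ comes from differentiating $aXY$, and the other from
$\partial\hat L/\partial X$.) A continuous symmetric $\Lambda$ with this property
exists exactly when $R_{2a}$ is normal. Lemmas \ref{lem:normal} and \ref{lem:inv}
finish the proof.
\end{proof}

\begin{proof}[Proof of Part 2]
\textbf{Step 1: the energy traps the solution.}
Assume $f(X_*)=0$, and let $E:=\frac12g_X(Q,Q)+f(X)$. By the two lemmas, a
solution starting in $T\St$ has $Q$ tangent and $R_\kappa$ normal. Also
$\langle Q,QY\rangle=\langle Q^\top Q,Y\rangle=0$, because $Y$ is skew. Hence
\begin{equation}\label{eq:energy}
  0=\langle Q,R_\kappa\rangle=\dot E+\gamma\,g_X(Q,Q).
\end{equation}
Choose $\rho>0$ so that, on a neighbourhood in $\St$ of
$K:=\{X\in\St:\|X-X_*\|\le\rho\}$, we have $f\ge0$ and the only critical point is
$X_*$. Then $f>0$ on $K\setminus\{X_*\}$, since another zero would be a local
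minimum. Take $\varepsilon>0$ with $f\ge\varepsilon$ at the points of $K$ where
$\|X-X_*\|=\rho$, and set
\[
  U:=\{(X,Q)\in T\St:\ \|X-X_*\|<\rho,\ E<\varepsilon\}.
\]
As $E$ does not increase, a solution starting in the bounded set $U$ stays there.
It therefore exists for all $t\ge t_0$, and \eqref{eq:energy} gives
$\int_{t_0}^\infty\gamma\|Q\|^2dt\le E(t_0)/c$.

\textbf{Step 2: the energy tends to zero.}
Let $s_k:=\int_k^{k+1}(1+\gamma)\|Q\|\,dt$. By Cauchy--Schwarz,
\[
  \sum_k\frac{s_k^2}{w_k}\le\int_{t_0}^\infty\gamma\|Q\|^2dt<\infty .
\]
By \eqref{eq:friction} and compactness, there is a subsequence along which
$s_k\to0$ and $(X(k),Q(k))\to(\bar X,\bar Q)$, with $\bar X\in K$. The solution
is bounded, so \eqref{eq:ode} gives
$\|\dot X\|+\|\dot Q+F(X)\|\le C(1+\gamma)\|Q\|$ for a constant $C$. Integrating
from $k$ and using the continuity of $F$, we get along the subsequence
\[
  X(k+\tau)\to\bar X,\qquad Q(k+\tau)\to\bar Q-\tau F(\bar X),
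  \qquad\text{uniformly in }\tau\in[0,1].
\]
But $\int_0^1\|Q(k+\tau)\|\,d\tau\le s_k\to0$. Thus $\bar Q=0$ and $F(\bar X)=0$,
which forces $\bar X=X_*$. So $E\to0$ along the subsequence, and by monotonicity
$E(t)\to0$. It follows that $Q(t)\to0$ and $f(X(t))\to0$. Since $X_*$ is the only
zero of $f$ in the compact set $K$, we conclude that $X(t)\to X_*$.
\end{proof}

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

\begin{proof}
\textbf{1.} The two equations differ by $\frac a2\Pi QQ^\top X$. On $T\St$ we
have $\Pi=0$ if $m=n$, and $Q^\top X=0$ if $m=1$. If $n>m\ge2$, take
\[
  X=(e_1,\dots,e_m),\qquad Q=(e_2+e_{m+1},-e_1,0,\dots,0)\in T_X\St .
\]
The second column of $\Pi QQ^\top X$ is $e_{m+1}$. So for $a\ne0$, solutions of
the two equations through this state have different accelerations.

\textbf{2.} Every critical point $X_1$ gives a constant solution $(X_1,0)$. If
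such points accumulate at $X_*$, no neighbourhood $U$ can work. For an example,
use the angle $\theta$ on the circle $\St(2,1)$, and take $f$ with $f'(0)=0$ and
$f'(\theta)=\theta\sin^2(1/\theta)$ for small $\theta\ne0$. Near $0$, this
function is strictly decreasing on the left and strictly increasing on the right,
so $0$ is the only local minimum there. Yet $1/(j\pi)$ is critical for all large
integers $j$.

\textbf{3.} By item 2 we may assume that $X_*$ is isolated. We use Step~1 of
Apdx.~\ref{app:main}, which does not need \eqref{eq:friction}. Since $n\ge2$,
there are points $X_1\ne X_*$ of $\St$ arbitrarily close to $X_*$.

Suppose $\int\gamma<\infty$. In $U$, Eq.~\eqref{eq:energy} gives
$\dot E\ge-2\gamma E$, as in \citet[Prop.~3.5]{ceg}. So the solution starting at
$(X_1,0)\in U$ has $E\ge f(X_1)\exp(-2\int\gamma)>0$ for all time.

Suppose $\int1/\gamma<\infty$. As $f$ is $\mathcal C^2$, there is $M>0$ with
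$f(X)\le M\|X-X_*\|^2$ on $K$. Fix $T$ with $\int_T^\infty dt/\gamma\le c/(4M)$,
and consider the solution passing through $(X_1,0)\in U$ at time $T$. By
Cauchy--Schwarz and \eqref{eq:energy},
\[
  \int_T^\infty\|Q\|\,dt\le
  \Big(\frac{f(X_1)}{c}\int_T^\infty\frac{dt}{\gamma}\Big)^{1/2}
  \le\tfrac12\|X_1-X_*\| .
\]
So $X(t)$ does not tend to $X_*$. The vector field is now locally Lipschitz in
$(X,Q)$. By continuous dependence and Lemma~\ref{lem:inv}, for $X_1$ close to
$X_*$ this solution extends back to $t_0$ within $T\St$, and its state at $t_0$
tends to $(X_*,0)$ as $X_1\to X_*$.

Finally, let $\gamma$ be eventually monotone and violate \eqref{eq:friction}. Its
limit is $0$ or $\infty$, since otherwise $w_k$ is bounded. For large $k$ we have
$1/w_k\ge\gamma(k+1)/4$ in the first case, and $1/w_k\ge1/(4\gamma(k+1))$ in the
second. By the integral test, $\gamma$ or $1/\gamma$, respectively, is
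integrable.
\end{proof}

\section{Proof of Proposition \ref{prop:discrete}}\label{app:discrete}

\begin{proof}
The equation for $Y$ is $X^\top N=0$. From $V=Q-XY$ and $\Pi N=0$ we get
\[
  \Pi\dot V=\Pi\dot Q-VY=-\gamma V+(\kappa-1)VY-\Pi G .
\]
Differentiating $X^\top V=0$ gives the other block, $X^\top\dot V=-V^\top V$.

For the algorithms we rearrange the computation in Apdx.~M--N of KWT. Starting
from \eqref{eq:constraints}, an iteration of either algorithm makes four moves.
Each keeps $X$ of full rank, $Y$ skew and $X^\top V=0$.
\begin{enumerate}
\item $Y$ is replaced by a linear combination of $Y$ and $A$, which are skew. $V$
is replaced by a linear combination of $V$, $VY$ and $\Pi G$, which are all
annihilated by $X^\top$.
\item $X$ is replaced by $X(I+\Omega)$ with $\Omega$ skew, so that $I+\Omega$ is
invertible. In Algorithm~2, $\Omega$ is a skew matrix divided entrywise by a
symmetric one. The divisor stays symmetric because entrywise squares of skew
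matrices are symmetric.
\item $(X,V)$ is replaced by $(X',V')=(X+\eta WX^\top X,\ V-\eta XW^\top V)$,
where $X^\top W=0$. Here $W=V$ in Algorithm~1, and $W$ is the projected rescaled
momentum in Algorithm~2. Then $X^\top X'=X^\top X$ is invertible, and
\[
  X'^\top V'=\eta X^\top XW^\top V-\eta X^\top XW^\top V=0 .
\]
\item $X$ is replaced by $X(X^\top X)^{-1/2}$.
\end{enumerate}
The last move also restores $X^\top X=I$.
\end{proof}

\end{document}
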